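# Estimation of the Quantile Regression Process with Crossing Response Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the quantile regression process in the nonseparable model $Y=g(X,V)$ with $d$ predictors and a $k$-dimensional disturbance. The function $g$ is $C^s$ but need not be monotone, so the quantile curves can have kinks. For bounded conditional densities, we show that the minimax exponent of the excess check risk is
$$\min\Big\{\frac{2s}{2s+d},\ \frac{\bar k+s}{2\bar k+d-s}\Big\},$$
where $\bar k$ is $k$ truncated to the interval $[s,\ s+(s-1)d]$. Crossing of the response curves therefore costs nothing up to an explicit disturbance dimension. Beyond it the rate deteriorates, and beyond a second dimension it stops changing. For a completely unrestricted disturbance we find the minimax risk up to constant factors. The upper bound is attained by a non-crossing estimator and uses a dimension bound for oscillatory integrals with polynomial phase.

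## 1. Introduction

Suppose that a response is generated by the nonseparable model
$$Y=g(X,V),\tag{1.1}$$
where $X\in[0,1]^d$ is a vector of predictors, $V$ is an unobserved disturbance independent of $X$, and $g$ is unknown. We call $g(\cdot,v)$ the *response curve* of a unit with disturbance $v$. Let $f_0(x,\tau)$ be the $\tau$-th quantile of $Y$ given $X=x$. The function $f_0$ is the quantile regression process (QRP).

Shen, Jiao, Lin, Horowitz and Huang (2022) estimate the QRP using rectified quadratic unit (ReQU) networks and a penalty against crossing. They write the model as $Y=f_0(X,U)$, with $U$ uniform and $f_0$ increasing in $U$. Every conditional distribution has such a representation, so this is a normalization. Their theory then assumes $f_0\in C^s$, and smoothness does not survive the normalization. For example, let $Y=U\pm X$ with an independent fair sign. Every response curve is a line, but
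$$f_0(x,\tau)=\min\{\tau,\,2\tau-x\},\qquad 0<x,\tau\le 1/2 .$$
When response curves cross, the quantile curves are in general only Lipschitz in $x$. We ask how well the QRP can be estimated when the response curves, rather than the quantile curves, are smooth.

In econometrics, Hoderlein and Mammen (2007) showed what quantile derivatives identify in (1.1) without monotonicity. Hoderlein, Klemelä and Mammen (2010) estimated the coefficient density when the response curves are linear. Our target is the conditional distribution, which is identified even though $g$ is not.

Several rates are known for the excess check risk, or equivalently the squared $L^2$ distance between conditional distribution functions. If $f_0\in C^s$, Shen et al. (2022) obtain $n^{-(s-1)/(d+s+2)}$. With a bounded conditional density, Chai, Fan and Gu (2026) obtain $n^{-2s/(2s+d+1)}$. If only $g\in C^s$ and $V$ has dimension $k$, Chen, Guo and Shen (2026) obtain $n^{-s/(2s+d+k)}$ without a density condition. With a bounded density, the oracle inequality of Chai et al. and standard approximation bounds give $n^{-2s/(2s+d+k)}$. All four hold up to logarithms, and the last two become vacuous as $k$ grows.

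One can instead use only Lipschitz continuity in $x$, which gives $n^{-2/(d+2)}$ (Pic et al., 2023). Related minimax results for other losses are in Schmidt-Hieber and Zamolodtchikov (2024), Tang and Yang (2025), and Kunkel, Trabs and Gneiting (2026). To our knowledge, the minimax rate under smoothness of $g$ has not been determined.

This paper makes four contributions.

1. We determine the minimax exponent for all positive integers $s,d,k$, assuming bounded densities. For $s\ge2$ it is strictly better than each of the rates above.
2. We characterize when crossing is free, meaning that the exponent equals that of mean regression (Stone, 1982). It is always free if $d=1$, $s\le3$ or $k\le9$. It is not free for $(s,d,k)=(4,2,10)$.
3. For an arbitrary disturbance, with no regularity in $v$, we show that the minimax risk has exact order
$$n^{-\frac{2s}{2s+d}}+n^{-\frac{s(d+2)-d}{s(2d+1)-d}}.$$
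As $s\to\infty$ the exponent tends to $(d+2)/(2d+1)$, which is below one when $d\ge2$.
4. We give an approximation theorem for the Fourier coefficients of the law of $g(x,V)$ that permits arbitrary critical points of $g$.

Section 2 defines the model classes and the estimator, and Section 3 states the main results. Sections 4 and 5 treat the stochastic and approximation errors. Section 6 describes the least favorable distributions, and Section 7 concludes. All proofs are in the Appendix.

## 2. Quantile regression process estimation with crossing response curves

### 2.1. The model classes

We observe $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Fix positive integers $s,d$ and constants $A,B\ge1$. Write $\|g\|_{C^s}=\sum_{|\mu|\le s}\sup|D^\mu g|$. Unless stated otherwise, positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $s,d,A,B$.

**Assumption 1.** The function $g$ is measurable with values in $[0,1]$. The density of $X$ lies in $[1/A,A]$ on $[0,1]^d$. For every $x$, the variable $g(x,V)$ has a density $p(\cdot\mid x)\le A$.

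**Definition 1.** For finite $k\geq1$, let $\mathcal P_k$ be the set of laws of $(X,Y)$ satisfying (1.1) and Assumption 1, with $V$ uniform on $[0,1]^k$ and $\|g\|_{C^s([0,1]^{d+k})}\le B$. Let $\mathcal P_\infty$ be the corresponding set when $V$ is an arbitrary random element and $\|g(\cdot,v)\|_{C^s([0,1]^d)}\le B$ for every $v$.

Then $\mathcal P_1\subset\mathcal P_2\subset\cdots\subset\mathcal P_\infty$. Under Assumption 1, the model of Shen et al. (2022) is the part of $\mathcal P_1$ in which $g$ increases in $v$.

### 2.2. The integrated check loss

Let $\rho_\tau(u)=u\{\tau-1(u\le0)\}$. We use the risk of Shen et al. (2022) with a uniform quantile level:
$$\mathcal R(f)=\int_0^1\mathbb E\,\rho_\tau\{Y-f(X,\tau)\}\,d\tau .$$
Let $F(\cdot\mid x)$ be the conditional distribution function of $Y$. Let $F_f(y\mid x)$ be the Lebesgue measure of $\{\tau:f(x,\tau)\le y\}$. The next lemma combines the quantile representation of the continuous ranked probability score (Gneiting and Ranjan, 2011) with a rearrangement inequality.

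**Lemma 1.** *For every measurable $f$,*
$$\mathcal R(f)-\mathcal R(f_0)\ge\tfrac12\,\mathbb E\int\{F_f(y\mid X)-F(y\mid X)\}^2dy,$$
*with equality if $f$ is nondecreasing in $\tau$.*

### 2.3. A non-crossing estimator

We estimate each dyadic block of frequencies in $y$ separately. For $K\in\mathcal K_n=\{1,2,4,\dots\}\cap[1,n]$, put
$$\Psi_K(y)=\Big(\sqrt{2\{1-j/(2K)\}}\,\cos\pi jy\Big)_{j=1}^{2K-1},\qquad m_K(x)=\mathbb E\,\Psi_K(g(x,V)).$$
Let $\mathcal M_K$ be the set of functions $m_K$ arising from $\mathcal P_k$. It lies in $\mathbb H_K=L^2([0,1]^d;\mathbb R^{2K-1})$, whose norm is written $\|\cdot\|$. Take a maximal $\epsilon_K$-separated subset $\mathcal N_K$ of $\mathcal M_K$, with $\epsilon_K$ specified in Section 4, and let
$$\hat m_K\in\arg\min_{m\in\mathcal N_K}\sum_{i=1}^n|\Psi_K(Y_i)-m(X_i)|^2 .$$
Combine the blocks into
$$\tilde F(y\mid x)=y+\sum_{K\in\mathcal K_n}\ \sum_{K/2<j\le K}\frac{\hat m_{K,j}(x)}{\sqrt{1-j/(2K)}}\ \frac{\sqrt2\sin\pi jy}{\pi j}.$$
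Project $\tilde F(\cdot\mid x)$ in $L^2[0,1]$ onto the closed convex set of distribution functions on $[0,1]$. Our estimator $\hat f_n(x,\cdot)$ is the quantile function of this projection, so it never crosses.

## 3. Main results

The analysis starts by reducing the excess risk to the errors in the blocks.

**Lemma 2 (Decomposition by frequency).**
$$\mathcal R(\hat f_n)-\mathcal R(f_0)\lesssim\sum_{K\in\mathcal K_n}K^{-2}\|\hat m_K-m_K\|^2+n^{-2}.$$

### 3.1. Minimax excess risk bounds

Define
$$\alpha=\frac{2s}{2s+d},\qquad k^*=s+(s-1)d,\qquad \bar k=\min\{\max(k,s),k^*\},\qquad \gamma_k=\frac{\bar k+s}{2\bar k+d-s}.$$
Let $\mathfrak M_n(k)=\inf_{\hat f}\sup_{\mathcal P_k}\mathbb E\{\mathcal R(\hat f)-\mathcal R(f_0)\}$, with the infimum over all estimators.

**Theorem 1 (Upper bound).** *For $1\le k\le\infty$, the radii $\epsilon_K$ can be chosen so that*
$$\sup_{\mathcal P_k}\mathbb E\{\mathcal R(\hat f_n)-\mathcal R(f_0)\}\le C\big\{n^{-\alpha}+n^{-\gamma_k}(\log n)^{d+2}\big\}.$$
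*If $k\ge k^*$, including $k=\infty$, the logarithmic factor can be omitted.*

**Theorem 2 (Lower bound).** *Suppose that $A$ and $B$ exceed a constant depending only on $s,d$. Then:*

(a) $\mathfrak M_n(k)\ge cn^{-\alpha}$ *for all $k$, even if $g$ is required to increase in a scalar disturbance.*

(b) $\mathfrak M_n(\infty)\ge cn^{-\gamma_\infty}$.

(c) *For every finite $k$ and every $\epsilon>0$, there is $c_\epsilon>0$ such that* $\mathfrak M_n(k)\ge c_\epsilon n^{-\gamma_k-\epsilon}$.

We keep this condition on $A,B$ in the next two corollaries.

**Corollary 1.** *We have $\mathfrak M_n(\infty)\asymp n^{-\alpha}+n^{-\gamma_\infty}$, and $\mathfrak M_n(k)=n^{-\min(\alpha,\gamma_k)+o(1)}$ for every $k$. The exponent is smaller than $\alpha$ if and only if*
$$\bar k\,(2s-d)>s(4s-d).\tag{3.1}$$
*This requires $d\ge2$, $s\ge4$ and $k>\max(9,2s)$.*

Table 1 shows the three regimes for $s=6$ and $d=3$. Crossing is free up to $k=14$, and the rate stops changing at $k=21$.

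*Table 1. Exponents of the excess risk for $s=6$, $d=3$.*

| $k$ | 1 | 14 | 18 | 21 | $\infty$ |
|---|---|---|---|---|---|
| Minimax exponent | 0.800 | 0.800 | 0.727 | 0.692 | 0.692 |
| Best exponent quoted in Section 1 | 0.750 | 0.414 | 0.400 | 0.400 | 0.400 |

### 3.2. Bounds for the integrated squared error

**Corollary 2.** *Restrict $\mathcal P_k$ to laws with $p\ge1/A$ on $[0,1]^{d+1}$. Then Theorems 1 and 2 also hold with the excess risk replaced by $\int_0^1\mathbb E_X\{\hat f(X,\tau)-f_0(X,\tau)\}^2d\tau$.*

## 4. Stochastic error

For $T\subset\mathbb H_K$, let $w(T)=\mathbb E\sup_{t\in T}Z(t)$ be its Gaussian width, where $Z$ is the isonormal process. Taking a convex hull does not change the width. This is useful because $m_K$ is an average over response curves.

**Definition 2.** Let $D\ge1$. We call $\mathcal M_K$ *$(D,W,\eta)$-approximable* if there are a set $T\subset\mathbb H_K$ with $w(T)\le W$ and at most $e^D$ subspaces $\mathcal V$, each of dimension at most $D$, such that every $m\in\mathcal M_K$ is within $\eta$ of some $\mathcal V+\overline{\rm conv}\,T$.

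**Theorem 3 (Error in one block).** *Suppose that $\mathcal M_K$ is $(D,W,\eta)$-approximable. Set*
$$\epsilon_K^2=C_1\big(\eta^2+D/n+W/\sqrt n\big),$$
*where $C_1$ is sufficiently large in terms of $A$. Then $\mathcal N_K$ is finite and $\mathbb E\|\hat m_K-m_K\|^2\lesssim\epsilon_K^2$, uniformly over $\mathcal P_k$.*

The proof follows the local entropy method of Le Cam (1973) and Birgé (1983). The Fejér weights in $\Psi_K$ keep its constants independent of $K$.

## 5. Approximation error

We first approximate each response curve separately. For $0<a\le1$, write
$$\mathcal I_a(u)=\int_0^u\max(r,a)^{-d/(2s)}\,dr .$$

**Theorem 4 (Arbitrary disturbance).** *Let $k\le\infty$ and $0<a\le1$, and let $L,\ell$ be positive integers. Then $\mathcal M_K$ is $(D,W,CKa)$-approximable for each of the following choices, where $C$ may depend on $\ell$:*

(i) $D=1$ *and* $W=CK^{3/2}\mathcal I_a(1/K)$;

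(ii) $D=CKL^d$ *and* $W=CK^{3/2}\mathcal I_a\{L^{-s}+K^{-1}(K/L)^\ell\}$.

When $k<k^*$, we also need the cancellation that occurs in integrating over $v$. Stationary phase is awkward here because the critical points of $g(x,\cdot)$ can degenerate and move with $x$. We use an algebraic bound instead.

**Lemma 3 (Integrals with polynomial phase).** *Let $s\ge2$ and $M\ge1$, and let $P$ be a real polynomial of degree at most $s$ on $\mathbb R^{d+k}$. As $Q$ ranges over complex polynomials of degree at most $M$, the functions*
$$(x,\omega)\mapsto\int_{[0,1]^k}e^{i\omega P(x,v)}\,Q(x,v,\omega)\,dv,\qquad x\in\mathbb R^d,\ \omega>0,$$
*form a space of dimension at most $C_{s,d,k}M^{d+1}$.*

The exponent does not involve $k$, and the constant does not involve the coefficients of $P$. The proof adapts the Griffiths–Dwork reduction (Griffiths, 1969) to a cube. Dimension counts of this kind go back to Bernstein (1972).

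**Theorem 5 (Finite-dimensional disturbance).** *Let $s\ge2$, $s>d/2$ and $k\le k^*$. Let $1\le N\le sn$ and $s\le\Lambda\le sn$ be integers with $K\le\Lambda N^s$. Then $\mathcal M_K$ is $(D,W,C/n)$-approximable with*
$$D=CN^{d+k}(\Lambda\log n)^{d+1},\qquad W=CK^{3/2}(N\Lambda)^{d/2-s}.$$

## 6. Least favorable distributions

Crossing allows thin bundles of response curves to pass through the same region in different directions. Each bundle can be perturbed separately, and the perturbations are nearly orthogonal. They resemble the curvelets of Candès and Donoho (2004).

Fix a nonzero smooth $\psi\ge0$ supported in $[5/12,7/12]$ with $|\psi'|\le1/2$. Fix also a nonzero $\chi\in C_c^\infty((0,1)^d)$ with values in $[0,1]$. Partition $[0,1]^d$ into cubes of side $h$, indexed by their lower corners $z$, and write $x_z=(x-z)/h$.

Let $r_0$ be a sufficiently large constant depending only on $\chi$. For $K>0$ and $e=(z,\beta,l)$, with $\beta\in r_0\mathbb Z^d$ and $l\in\mathbb Z$, put
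$$\Phi_e(x,y)=\chi(x_z)\,\psi(Ky-\beta\cdot x_z-l-t_{z\beta}),$$
where the offsets $t_{z\beta}$ are arbitrary real numbers.

**Lemma 4.** *Let $\mathcal E$ be a finite set of such triples. Suppose that a class contains laws indexed by $\sigma\in\{0,1\}^{\mathcal E}$, with $X$ uniform, $Y\in[0,1]$, conditional densities at least $1/A$ on $[0,1]$, and conditional distribution functions*
$$F_\sigma=F_{\mathbf 0}+\lambda\sum_{e\in\mathcal E}\sigma_e\Phi_e\quad\text{on }[0,1]^d\times\mathbb R .$$
*If $n\lambda^2Kh^d\le1$, the minimax excess risk over the class is at least $c|\mathcal E|\lambda^2h^d/K$.*

For finite $k$, the bundles must come from one jointly smooth function. We place them on nested cubes in the disturbance space, in the spirit of Whitney (1935) and Yomdin (1983). The following building block keeps the density bounded. For a cube $\Omega$, let $u^\Omega:\Omega\to[0,1]^k$ be the natural affine coordinates.

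**Lemma 5.** *Let $k\ge2$ and $0<\delta\le1/4$. Let $\Omega_i$ be finitely many disjoint closed axis-parallel cubes in $(0,1)^k$, and let $c_i:\mathbb R^d\to[1/4,1/2]$ be smooth and $\mathbb Z^d$-periodic. There is a smooth $H:\mathbb R^d\times[0,1]^k\to[0,1]$, periodic in $x$, such that:*

(i) $H(x,v)=v_1$ *for $v$ in a fixed neighborhood of the boundary;*

(ii) $H(x,v)=c_i(x)+\delta u_1^{\Omega_i}(v)$ *for $v\in\Omega_i$;*

(iii) *for uniform $V$, the density of $H(x,V)$ is bounded uniformly in $x$.*

## 7. Conclusion

We have determined the minimax exponent for the QRP when smoothness is placed on the response curves. The kinks created by crossing often have no statistical cost. A cost appears exactly under (3.1), and it stops growing once the disturbance has dimension $s+(s-1)d$.

The results have limits. For finite $k$ satisfying (3.1), the lower bound matches the upper bound only up to $n^{o(1)}$. The proofs use the bound on the conditional density. The estimator requires knowledge of the class and is not computationally efficient. We have not shown that the penalized ReQU estimator of Shen et al. (2022) attains these rates.

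## Appendix A. Proofs of Theorems, Corollaries and Lemmas

We omit the subscript of $\Psi_K$. On the whole real line,
$$|\Psi(y)|\lesssim K^{1/2},\qquad|\Psi(y)-\Psi(y')|\lesssim K^{3/2}|y-y'|.\tag{A.1}$$

### Proof of Lemma 1

Fix $x$ and suppress it. The excess risk at level $\tau$ is
$$\int_{f_0(\tau)}^{f(\tau)}\{F(y)-\tau\}\,dy=\int\{\tau-F(y)\}\big[1\{f(\tau)\le y\}-1\{\tau\le F(y)\}\big]dy .$$
The last integrand is nonnegative, so we may integrate over $\tau$ first. Among subsets of $(0,1)$ of measure $F_f(y)$, the interval $(0,F_f(y))$ minimizes the integral of $\tau-F(y)$. Hence the integral over $\tau$ is at least $\frac12\{F_f(y)-F(y)\}^2$. If $f$ is nondecreasing, $\{\tau:f(\tau)\le y\}$ is that interval up to an endpoint, and equality holds. $\square$

### Proof of Lemma 2

Let $p_j(x)=\mathbb E\sqrt2\cos\{\pi jg(x,V)\}$. Then
$$F(y\mid x)=y+\sum_{j\ge1}p_j(x)\frac{\sqrt2\sin\pi jy}{\pi j},\qquad\sum_jp_j(x)^2\le A .$$
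Also $m_{K,j}=\sqrt{1-j/(2K)}\,p_j$, and $1-j/(2K)\ge1/2$ for $j\le K$. Every frequency omitted from $\tilde F$ exceeds $n/2$. Parseval's identity therefore gives the stated bound for $\iint(\tilde F-F)^2$. Projection cannot increase the distance to $F$, and Lemma 1 finishes the proof. $\square$

### Proof of Theorem 1

For each $K$ we take $\epsilon_K$ from Theorem 3, using one of the approximations in Theorems 4 and 5. By Lemma 2, it suffices to bound the sum of $e_K=K^{-2}\epsilon_K^2$.

Set $a=a_K=(nK)^{-s/(2s+d)}$. Then
$$\sum_Ka_K^2\lesssim n^{-\alpha},\qquad \frac{a^{-d/s}}{nK}=\frac{\mathcal I_a(a)}{\sqrt{nK}}=a^2,\qquad\frac1{nK}\le a^2 .$$
Theorem 4(i) permits
$$e_K\lesssim a^2+(nK)^{-1/2}\,\mathcal I_a(1/K).\tag{A.2}$$
For $t\ge1$, take $L=\lceil\max(a^{-1/s},tK)\rceil$ in Theorem 4(ii). Since $\mathcal I_a$ is subadditive, this permits
$$e_K\lesssim a^2+t^dK^{d-1}/n+(nK)^{-1/2}\,\mathcal I_a(t^{-\ell}/K).\tag{A.3}$$
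Put
$$K_1=n^{1/(2s+d-1)},\qquad K_2=n^{s/(2\bar k+d-s)},\qquad\alpha'=\frac{2s}{2s+d-1}>\alpha .$$

*Step 1: $K\le K_1$, or $d=1$.* Here $K^{d-1}/n\le n^{-\alpha'}$. Use (A.3) with $t=n^{1/\ell}$, where $\ell$ is fixed and $d/\ell<\alpha'-\alpha$. Since $t^{-\ell}/K\le a$, we get $e_K\lesssim a^2+n^{d/\ell-\alpha'}$. These blocks contribute $O(n^{-\alpha})$. From now on $d\ge2$ and $K>K_1$.

*Step 2: $s\le d/2$.* In this case $\mathcal I_a(1)\le\mathcal I_a(a)\{1+\log(1/a)\}$, so (A.2) gives $e_K\lesssim a^2\log n$. The sum over $K>K_1$ is $O\{(nK_1)^{-\alpha}\log n\}=O(n^{-\alpha})$.

From now on $\theta=1-d/(2s)>0$. Then $\mathcal I_a(u)\lesssim u^\theta$, and
$$n^{-1/2}K_2^{-1/2-\theta}=n^{-\gamma_k}.\tag{A.4}$$

*Step 3: $K\ge K_2$.* By (A.2) and (A.4), $e_K\lesssim a^2+(K_2/K)^{1/2+\theta}n^{-\gamma_k}$. The sum is $O(n^{-\alpha}+n^{-\gamma_k})$.

*Step 4: $K_1<K<K_2$ and $k\ge k^*$.* Now $K_2^{d-1}/n=n^{-\gamma_k}$. Use (A.3) with $t=(K_2/K)^{1/(2d)}$ and $\ell\ge4d/\theta$. This gives
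$$e_K\lesssim a^2+\big\{(K/K_2)^{d-3/2}+(K/K_2)^{3/2-\theta}\big\}n^{-\gamma_k}.$$
Both exponents are at least $1/2$, so the sum is again $O(n^{-\alpha}+n^{-\gamma_k})$.

*Step 5: $K_1<K<K_2$ and $k<k^*$.* Here $s\ge2$. Since $\mathcal P_k\subset\mathcal P_{\bar k}$, we may apply Theorem 5 with $\bar k$ in place of $k$. Write $K=K_1^{1-r}K_2^{r}$ with $0<r<1$, and choose
$$N=\lceil K_2^{r/s}\rceil,\qquad\Lambda=s\lceil K_1^{1-r}\rceil .$$
Then $K\le\Lambda N^s$, and
$$\frac{N^{d+\bar k}\Lambda^{d+1}}{nK^2}\asymp\Big(\frac{K_1^{d-1}}n\Big)^{1-r}\Big(\frac{K_2^{(d+\bar k)/s-2}}n\Big)^{r}=n^{-(1-r)\alpha'-r\gamma_k},$$
$$\frac{(N\Lambda)^{d/2-s}}{\sqrt{nK}}\asymp\Big(\frac{K_1^{(d-1)/2-s}}{\sqrt n}\Big)^{1-r}\Big(\frac{K_2^{-1/2-\theta}}{\sqrt n}\Big)^{r}=n^{-(1-r)\alpha'-r\gamma_k}.$$
Thus $e_K\lesssim(\log n)^{d+1}(n^{-\alpha'}+n^{-\gamma_k})$. There are $O(\log n)$ blocks and $\alpha'>\alpha$, which proves the theorem. $\square$

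### Proof of Theorem 2

For $t\in[0,1]$, let $q(t,\cdot)$ be the inverse of $u\mapsto u+t\psi(u)$ on $[0,1]$. The function $q$ is smooth. It equals $u$ when $t=0$ or $u\notin[5/12,7/12]$. For uniform $U$ and all real $y$,
$$\mathbb P\{q(t,U)\le y\}=\mathbb P(U\le y)+t\psi(y).\tag{A.5}$$
In particular, the density of $q(t,U)$ lies in $[1/2,3/2]$. We take $X$ uniform throughout.

**(a)** Let $h=1/\lceil n^{1/(2s+d)}\rceil$ and
$$g_\sigma(x,v)=q\Big(h^s\sum_z\sigma_z\chi(x_z),\,v_1\Big).$$
These functions increase in $v_1$ and have bounded $C^s$ norms. Lemma 4 applies with $K=1$, $\beta=0$, $l=0$ and $\lambda=h^s$. It gives the lower bound $ch^{2s}$.

**(b)** Let $K$ be an even integer, $h=1/\lceil K^{1/s}\rceil$, and $\mathcal B=r_0\mathbb Z^d\cap[0,Kh/(2d)]^d$. Then $|\mathcal B|\asymp K^{d-d/s}$.

With probability $1/2$, let the response curve be the constant $U$. Otherwise, draw $\beta\in\mathcal B$ and $l\in\{0,\dots,K/2-1\}$ uniformly and independently of each other and of $U$, and use the curve
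$$x\mapsto\frac1K\Big\{\frac{\beta\cdot x}h+l+q\Big(\sum_z\sigma_{z\beta l}\,\chi(x_z),\,U\Big)\Big\}.$$
It takes values in $[0,1]$, and its $C^s$ norm is $O(1+K^{-1}h^{-s})=O(1)$. The conditional density lies in $[1/2,2]$.

By (A.5), these laws have the form in Lemma 4, with $\lambda=1/(K|\mathcal B|)$, $t_{z\beta}=\beta\cdot z/h$ and $|\mathcal E|=h^{-d}|\mathcal B|K/2$. Hence
$$\lambda^2Kh^d\asymp K^{-(2d+1-d/s)},\qquad|\mathcal E|\lambda^2h^d/K\asymp K^{-(d+2-d/s)}.$$
Taking $K$ to be a sufficiently large multiple of $n^{1/(2d+1-d/s)}$, rounded to an even integer, proves (b).

**(c)** If $\bar k=s$, then $\gamma_k>\alpha$ and (a) suffices. Since the classes are nested, we may therefore assume $s<k\le k^*$, which forces $s\ge2$. Constants with a subscript $b$ may depend on the integer $b$ chosen next.

*Step 1: one level.* Let $b$ be a large multiple of 4. Put $\delta=1/(2b^s)$ and $c_*=\min\{4^{-k},(4dr_0)^{-d}\}$. Since $k-s\le(s-1)d$, we can choose
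$$\mathcal B\subset r_0\mathbb Z^d\cap[0,b^{s-1}/(4d)]^d,\qquad|\mathcal B|=\lfloor c_*b^{k-s}\rfloor .$$
Consider the labels $i=(\beta,l)$, with $\beta\in\mathcal B$ and integer $0\le l<b^s/4$. For large $b$, their number $\nu$ satisfies $c_*b^k/8\le\nu\le(b/4)^k$. We can thus assign them disjoint closed cubes $\Omega_i\subset(0,1)^k$ of side $1/b$.

Let $S:\mathbb R^d\to[0,1]^d$ be smooth and $\mathbb Z^d$-periodic, with $S(x)=x$ on $[1/4,3/4]^d$. Obtain $H$ from Lemma 5 with
$$c_i(x)=\tfrac14+\delta\{l+b\,\beta\cdot S(x)\}\in[\tfrac14,\tfrac12].$$

*Step 2: iteration.* Repeat the arrangement of cubes inside each cube. A word $w=(i_1,\dots,i_j)$ then indexes a cube $\Omega_w$ of side $b^{-j}$, with coordinates $u^w$. The empty word indexes $[0,1]^k$.

Fix a depth $J$ and put $h=b^{-J}$. Let $\mathcal Z$ be the set of corners $z$ whose $J$ base-$b$ digits, in every coordinate, belong to $\{b/4,\dots,3b/4-1\}$. Then $|\mathcal Z|=(b/2)^{dJ}$. Let $\zeta(u)$ be a smooth $[0,1]$-valued function of $(u_2,\dots,u_k)$, compactly supported in $(0,1)^{k-1}$, with integral $1/2$. Define
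$$\begin{aligned}g_\sigma(x,v)=v_1&+\sum_{j=0}^{J-1}\sum_{|w|=j}\delta^j\{H(b^jx,u^w)-u_1^w\}1_{\Omega_w}(v)\\&+\sum_{|w|=J}\delta^J\Big\{q\Big(\zeta(u^w)\sum_{z\in\mathcal Z}\sigma_{zw}\chi(x_z),\,u_1^w\Big)-u_1^w\Big\}1_{\Omega_w}(v).\end{aligned}$$
Each summand vanishes near the boundary of its cube, so $g_\sigma$ is smooth. The cubes at one level are disjoint and $\delta b^s=1/2$. Hence level $j$ has $C^s$ norm at most $C_b2^{-j}$, and $\|g_\sigma\|_{C^s}\le C_b$.

By Lemma 5(ii), the sum telescopes on a cube $\Omega_w$ of level $j$:
$$g_\sigma=\sum_{r=1}^j\delta^{r-1}c_{i_r}(b^{r-1}x)+\delta^jg_w(x,u^w).\tag{A.6}$$
At level $J$, the function $g_w$ is the displayed term $q(\cdots)$. At level $j<J$, it equals $H(b^jx,\cdot)$ off the child cubes and $c_i(b^jx)+\delta g_{wi}$ on child $i$. So every $g_w$ takes values in $[0,1]$.

Let $\pi_j$ be the supremum of the densities of $g_w(x,V)$ over all $x$ and all words of length $j$. Then $\pi_J\le3/2$. For a fixed $\beta$, the intervals $c_{(\beta,l)}(x)+[0,\delta)$ are disjoint. Therefore
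$$\pi_j\le C_b+|\mathcal B|\,b^{-k}\delta^{-1}\pi_{j+1}\le C_b+\pi_{j+1}/2 .$$
The conditional density is thus bounded independently of $J$.

*Step 3: the perturbations.* Let $x$ lie in the cell of $z\in\mathcal Z$. For $j\le J$, the function $S(b^{j-1}x)$ equals $b^{j-1-J}x_z$ plus a constant depending on $z,j$. Put $K=\delta^{-J}$. For $w=((\beta_j,l_j))_{j\le J}$, formula (A.6) becomes
$$Kg_\sigma=t_{z\beta}+\beta\cdot x_z+l+q(\cdots)\quad\text{on }\Omega_w,$$
where
$$\beta=\sum_{j=1}^J(2b^{s-1})^{J-j}\beta_j\in r_0\mathbb Z^d,\qquad l=\sum_{j=1}^J(2b^s)^{J-j}l_j\in\mathbb Z .$$
These are expansions with digits smaller than the base; for $\beta$, divide by $r_0\ge1$. So $\beta$ determines all the $\beta_j$, and $l$ determines all the $l_j$. Distinct words therefore give distinct pairs $(\beta,l)$, and the offset depends only on $(z,\beta)$.

By (A.5), the distribution functions have the form in Lemma 4, with
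$$\lambda=b^{-kJ}/2,\qquad|\mathcal E|=\nu^J(b/2)^{dJ}.$$

*Step 4: bounds independent of $b$.* Apply Lemma 5 with one cube $\Omega_0$ of side $1/2$, the constant function $1/4$, and $\delta_0=2^{-s-1/2}$. Call the result $H_0$. Replace $g_\sigma$ by the smooth function that equals $H_0$ off $\Omega_0$ and $\frac14+\delta_0g_\sigma(x,u^{\Omega_0})$ on $\Omega_0$.

We have $2^s\delta_0=2^{-1/2}$ and $2^{-k}/\delta_0\le2^{-1/2}$. So this operation changes a bound $M$ on either the $C^s$ norm or the density into $C+2^{-1/2}M$, where $C$ depends only on $s,d$. Repeat it at least once, and often enough in terms of $b$ that both bounds depend only on $s,d$.

The resulting function equals $v_1$ on the boundary neighborhood of $H_0$. Its conditional density is therefore bounded below on $[0,1]$ by a constant depending only on $s,d$. The repetitions shift the offsets and multiply $K$ and $\lambda$ by constants depending on $b$.

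*Step 5: the rate.* For some $c>0$ independent of $b$,
$$\lambda^2Kh^d\le C_b\big(2b^{-(2k+d-s)}\big)^J,\qquad|\mathcal E|\lambda^2h^d/K\ge c_b\big(c\,b^{-(k+s)}\big)^J .$$
Choose the least $J\ge1$ for which the first bound is at most $1/n$. Lemma 4 gives $\mathfrak M_n(k)\ge c_bn^{-\gamma(b)}$, where
$$\gamma(b)=\frac{(k+s)\log b-\log c}{(2k+d-s)\log b-\log2}.$$
Since $\gamma(b)\to\gamma_k$ as $b\to\infty$, part (c) follows. $\square$

### Proof of Corollary 1

The rates follow from Theorems 1 and 2. Cross-multiplication shows that $\gamma_k<\alpha$ is equivalent to (3.1). Since $\bar k\ge s$, inequality (3.1) forces $2s>d$, and then reads
$$\bar k>2s+\frac{sd}{2s-d}.$$
Since $\bar k\le k^*$, it also implies $(s-1)d(2s-d)>2s^2$. This fails for $d=1$. It fails for $s\le3$ because $d(2s-d)\le s^2$. For $s\ge4$ and $d\ge2$, we obtain $k\ge\bar k>2s+s/(s-1)>9$. $\square$

### Proof of Corollary 2

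Truncating an estimator to $[0,1]$ cannot increase either loss. For $f\in[0,1]$, the density bounds give
$$\frac{(f-f_0)^2}{2A}\le\int_{f_0}^{f}\{F(y\mid x)-\tau\}\,dy\le\frac{A(f-f_0)^2}2 .$$
Thus the losses are equivalent. All laws constructed in the proof of Theorem 2 satisfy $p\ge1/A$. $\square$

### Proof of Theorem 3

Write $m=m_K$ and $\epsilon=\epsilon_K$, and take $C_1\ge64$.

*Counting.* By Lemma 7, $\overline{\rm conv}\,T$ has an $\epsilon/8$-net with at most $\exp(CW^2/\epsilon^2)$ points. Since $\eta\le\epsilon/8$, every point of $\mathcal M_K$ is within $\epsilon/4$ of one of at most $\exp(D+CW^2/\epsilon^2)$ affine spaces of dimension at most $D$.

Points of $\mathcal N_K$ assigned to the same affine space have $\epsilon/2$-separated projections onto it. By comparing volumes, the logarithm of the number of points of $\mathcal N_K$ in any ball of radius $t\ge\epsilon$ is at most
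$$D+CW^2/\epsilon^2+D\log(5t/\epsilon)\le Cnt^2/C_1.\tag{A.7}$$
As $\mathcal M_K$ is bounded, $\mathcal N_K$ is finite.

*Bounds on the noise.* The Fejér kernel $\varphi(u)=1+2\sum_{j=1}^{2K-1}\{1-j/(2K)\}\cos\pi ju$ is nonnegative, and
$$1+\langle\Psi(y),\Psi(y')\rangle=\tfrac12\{\varphi(y-y')+\varphi(y+y')\}.$$
The left side is therefore a probability density in $y'\in[0,1]$. Since conditional densities are at most $A$, every $m'\in\mathcal M_K$ satisfies
$$|\langle\Psi(y),m'(x)\rangle|\le A,\qquad|m'(x)|^2\le A.$$
Orthogonality of the cosines also gives $\mathbb E\{\langle\Psi(Y),u\rangle^2\mid X\}\le A|u|^2$ for every vector $u$.

*Comparison.* Choose $m^\circ\in\mathcal N_K$ within $\epsilon$ of $m$. Let $t\ge2A\epsilon$, and consider $m'\in\mathcal N_K$ with $t\le\|m'-m\|<2t$. Put
$$G=|\Psi(Y)-m'(X)|^2-|\Psi(Y)-m^\circ(X)|^2 .$$
The preceding bounds show that
$$|G|\le5A,\qquad\mathbb EG^2\le Ct^2,\qquad\mathbb EG\ge t^2/A-A\epsilon^2\ge t^2/(2A).$$
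By Bernstein's inequality, the sample mean of $G$ is nonpositive with probability at most $e^{-cnt^2}$. For large $C_1$, a union bound using (A.7) gives
$$\mathbb P(t\le\|\hat m_K-m\|<2t)\le e^{-cnt^2/2}.$$
Multiply by $4t^2$ and sum over $t=2^jA\epsilon$, $j\ge1$. Since $n\epsilon^2\ge1$, we obtain $\mathbb E\|\hat m_K-m\|^2\lesssim\epsilon^2$. $\square$

### Proof of Theorem 4

Let $\mathcal G$ be the set of $[0,1]$-valued functions on $[0,1]^d$ with $C^s$ norm at most $B$. Let $\mathcal G_a\subset\mathcal G$ be an $a$-net of minimal size in the supremum norm. Replace each response curve by a nearest element of $\mathcal G_a$.

We first show that this moves $m_K$ by at most $CKa$. At a fixed $x$, let $Y,Y'$ be the responses before and after replacement. For a unit vector $u$, the cosine polynomial $\phi=\langle u,\Psi\rangle$ has period 2 and satisfies $\|\phi'\|_{L^2[-1,1]}\lesssim K$. Hence
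$$|\mathbb E\phi(Y)-\mathbb E\phi(Y')|\le\int_{-a}^a\mathbb E|\phi'(Y+t)|\,dt\le2aA\int_{-1}^1|\phi'|\lesssim Ka .$$
So $m_K$ is within $CKa$ of the convex hull of $T_0=\{\Psi\circ g:g\in\mathcal G_a\}$.

By (A.1) and Lemma 6, the logarithmic covering number of $T_0$ at radius $CK^{3/2}u$ is at most $C\max(u,a)^{-d/s}$. Its diameter is $O(K^{1/2})$. Lemma 7 proves (i), with $\mathcal V=\{0\}$ and $T=T_0$.

For (ii), let $\mathcal V$ consist of vector-valued functions that are polynomials of degree at most $s\ell$ on each of $L^d$ equal cubes. On a cube with center $z$, let $P$ be the Taylor polynomial of $g\in\mathcal G_a$ of degree $s-1$. Then $|g-P|\lesssim L^{-s}$ and $|P-g(z)|\lesssim L^{-1}$. Expanding each $\cos\pi jP$ around $\pi jg(z)$ to order $\ell-1$ gives
$${\rm dist}(\Psi\circ g,\mathcal V)\lesssim K^{1/2}\{KL^{-s}+(K/L)^\ell\}.$$
Let $T$ be the orthogonal projection of $T_0$ onto $\mathcal V^\perp$. Its covering numbers are no larger than those of $T_0$, and the last display bounds its radius. Lemma 7 proves (ii). $\square$

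### Proof of Lemma 3

Linear independence of finitely many of these functions is witnessed by a nonzero determinant of point evaluations. Such a determinant is continuous in $P$. It therefore suffices to prove a uniform bound for a dense set of polynomials $P$.

For a nonempty $I\subset\{1,\dots,k\}$, let $P_I$ be the sum of the terms of $P$ that have degree $s$ and involve only $(v_j)_{j\in I}$. Put $m_0=k(s-1)$. We assume that, for every $I$, all forms of degree $m_0$ in these variables lie in the ideal generated by $\{\partial_jP_I:j\in I\}$.

This assumption says that finitely many matrices, whose entries are linear in $P$, have full row rank. It holds for $P=\sum_jv_j^s$, since every monomial of degree $m_0$ is divisible by some $v_j^{s-1}$. Hence it holds on a dense set. The same ideals then contain all forms of higher degree.

Let $\Gamma$ be a face of $[0,1]^k$, possibly the whole cube or a vertex, with free coordinates $I$. For a monomial $v^\mu$ in these coordinates, put
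$$G_{\Gamma,\mu}(x,\omega)=\int_\Gamma v^\mu e^{i\omega P(x,v)}\,dv_I .$$
We claim that $G_{\Gamma,\mu}$ is a linear combination of the finitely many $G_{\Gamma',\mu'}$ with $|\mu'|<m_0$, with coefficients that are polynomials in $(x,1/\omega)$ of degree at most $|\mu|$.

We use induction on $|\mu|$, simultaneously for all faces. There is nothing to prove if $|\mu|<m_0$. Otherwise, on $\Gamma$,
$$v^\mu=\sum_{j\in I}a_j\,\partial_jP_I=\sum_{j\in I}a_j\,\partial_jP+r,$$
where the $a_j(v_I)$ are forms of degree $|\mu|-s+1<|\mu|$. The polynomial $r(x,v_I)$ has total degree at most $|\mu|$ and degree less than $|\mu|$ in $v_I$. The induction hypothesis handles its monomials.

For the other terms, integrate by parts:
$$\int_\Gamma a_j\,\partial_jP\,e^{i\omega P}=\frac1{i\omega}\Big(\int_{\Gamma\cap\{v_j=1\}}a_je^{i\omega P}-\int_{\Gamma\cap\{v_j=0\}}a_je^{i\omega P}-\int_\Gamma\partial_ja_j\,e^{i\omega P}\Big).$$
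All polynomial factors on the right have degree less than $|\mu|$, so the claim follows.

Consequently, the space in the lemma lies in the span of the functions $x^{\mu''}\omega^jG_{\Gamma',\mu'}$ with $|\mu''|\le M$, $|j|\le M$ and $|\mu'|<m_0$. There are $O(M^{d+1})$ of them. $\square$

### Proof of Theorem 5

*Step 1: local polynomials.* Partition $[0,1]^{d+k}$ into $N^{d+k}$ equal cubes, and rescale each to the unit cube. In the local coordinates, Taylor's formula gives
$$g=P+N^{-s}R,\qquad\deg P<s,\qquad\|R\|_{C^s}\le C .$$
We may round the bounded coefficients of $P$ to multiples of $N^{-s}$ and absorb the error into $R$. There are then at most $\exp(CN^{d+k}\log n)$ choices for the whole collection of polynomials $P$.

By Lemma 8, there is a polynomial $\tilde R$ of degree at most $\Lambda$ with $\|R-\tilde R\|_\infty\lesssim\Lambda^{-s}$ and $\|\tilde R\|_{C^s}\le C$. Define $\tilde g=P+N^{-s}\tilde R$ on each cube, and let $\tilde m=\int\Psi\circ\tilde g(\cdot,v)\,dv$.

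*Step 2: the remainder.* Let $T$ contain the functions $\Psi\circ g(\cdot,v)-\Psi\circ\tilde g(\cdot,v)$, for all admissible $g$ and all $v$. Then $m_K-\tilde m\in\overline{\rm conv}\,T$. By (A.1), the radius of $T$ is $O\{K^{3/2}(N\Lambda)^{-s}\}$.

By Lemma 6, the curves $g(\cdot,v)$ have logarithmic covering number $O(u^{-d/s})$ at supremum distance $u$. On each of $N^d$ cubes, the differences $(\tilde g-g)(\cdot,v)$ have local $C^s$ norm $O(N^{-s})$. Their logarithmic covering number is therefore at most
$$CN^d(N^{-s}/u)^{d/s}=Cu^{-d/s}.$$
Lemma 7 and the condition $s>d/2$ now give $w(T)\lesssim K^{3/2}(N\Lambda)^{d/2-s}$.

*Step 3: the subspaces.* Put $\omega=j/(2K)\in(0,1)$. On each cube,
$$e^{i\pi j\tilde g}=e^{i\omega(2\pi KP)}\,\exp\big(2\pi iKN^{-s}\,\omega\tilde R\big).\tag{A.8}$$
Regard $\omega\tilde R$ as a real polynomial in $(x,v,\omega)$. Its partial derivatives have degree at most $\Lambda$ and are bounded on $[0,1]^{d+k+1}$. By Lemma 9, they remain bounded on the product of Bernstein ellipses with parameter $1+1/\Lambda$.

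This product is convex, and each of its points is within $C/\Lambda$ of the real cube. Hence $|{\rm Im}(\omega\tilde R)|\lesssim1/\Lambda$ there. Since $KN^{-s}\le\Lambda$, the second factor in (A.8) is bounded on the product by a constant.

By Lemma 9 again, its Chebyshev coefficient of multi-index $\mu$ is $O\{(1+1/\Lambda)^{-|\mu|}\}$. Since $\Lambda\le sn$, truncation gives a polynomial $Q(x,v,\omega)$ of degree $O(\Lambda\log n)$ that approximates this factor within $n^{-2}$ on the real cube.

Substitute $Q$ in (A.8), integrate over $v$, take real parts, and multiply by the weights in $\Psi$. By Lemma 3 with phase $2\pi KP$, each cube contributes an element of a space of dimension $O\{(\Lambda\log n)^{d+1}\}$. That space depends only on the cube and on $P$. Let $\mathcal V$ be the sum of these spaces. Then
$${\rm dist}(\tilde m,\mathcal V)\lesssim K^{1/2}n^{-2}\le1/n .$$
Both $\dim\mathcal V$ and the logarithm of the number of possible spaces $\mathcal V$ are at most $D$. $\square$

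### Proof of Lemma 4

We first show that, for finitely supported real coefficients $a_{\beta l}$ and any offsets $t_\beta$,
$$\iint\chi(x)^2\Big|\sum_{\beta,l}a_{\beta l}\,\psi(y-\beta\cdot x-l-t_\beta)\Big|^2dy\,dx\ge c\sum_{\beta,l}a_{\beta l}^2.\tag{A.9}$$
Put $a_\beta(\xi)=\sum_la_{\beta l}e^{-i\xi(l+t_\beta)}$. By Plancherel's identity in $y$, the left side is at least
$$\frac1{2\pi}\int_\pi^{3\pi}|\hat\psi(\xi)|^2\int\chi(x)^2\Big|\sum_\beta a_\beta(\xi)e^{-i\xi\beta\cdot x}\Big|^2dx\,d\xi .$$
On $[\pi,3\pi]$, the support condition gives $|\hat\psi|\ge\cos(\pi/4)\int\psi$.

The inner integral is a Hermitian form with entries $\widehat{\chi^2}(\xi(\beta-\beta'))$. Since $\widehat{\chi^2}$ decays rapidly, for large $r_0$ the absolute off-diagonal entries in each row sum to at most $\frac12\int\chi^2$. The form is then at least $c\sum_\beta|a_\beta(\xi)|^2$. Finally, $\int_\pi^{3\pi}|a_\beta|^2=2\pi\sum_la_{\beta l}^2$. This proves (A.9).

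Rescaling and summing over the disjoint cells gives
$$\|F_\sigma-F_{\sigma'}\|_{L^2}^2\ge c\lambda^2h^dK^{-1}\sum_e|\sigma_e-\sigma'_e| .$$
If $\sigma$ and $\sigma'$ differ only at $e$, the conditional densities differ by $\lambda\,\partial_y\Phi_e$. Bounding Kullback–Leibler divergence by chi-square divergence, the divergence between the sample laws is at most $An\lambda^2Kh^d\le A$.

Given an estimator $\hat f$, let $\hat\sigma$ minimize $\|F_{\hat f}-F_{\sigma'}\|_{L^2}$ over $\sigma'$. Then $\|F_{\hat f}-F_\sigma\|_{L^2}\ge\frac12\|F_{\hat\sigma}-F_\sigma\|_{L^2}$. Lemmas 1 and 10 give the result. $\square$

### Proof of Lemma 5

Choose disjoint closed boxes $E_i\subset(0,1)^{k-1}$. We first construct a diffeomorphism $\Theta$ of $[0,1]^k$ that is the identity near the boundary and maps each $\Omega_i$ onto $[\frac14,\frac14+\delta]\times E_i$ by the coordinatewise increasing affine map.

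Shrink each cube about its center to a tiny copy of its target box. Move the tiny boxes to the centers of their targets without collisions, and then expand them. The middle step is possible because the space of configurations of distinct points in $(0,1)^k$ is path-connected for $k\ge2$. Using cutoffs, extend the velocity of this motion to a smooth time-dependent vector field with compact support in the open cube. Its flow gives $\Theta$.

Let $\phi_t$ be the flow on $[0,1]$ of a smooth vector field that is compactly supported in $(0,1)$ and equals 1 on $[1/4,3/4]$. Let $\zeta_i$ be smooth cutoffs with disjoint compact supports in $(0,1)^{k-1}$, equal to 1 on $E_i$. Writing $\Theta(v)=(w_1,w')$, define
$$H(x,v)=\phi_{t(x,w')}(w_1),\qquad t(x,w')=\sum_i\zeta_i(w')\{c_i(x)-\tfrac14\}.$$
Properties (i) and (ii) follow from the construction. The map $v\mapsto(H(x,v),w')$ is a diffeomorphism of the cube. By compactness and periodicity, its Jacobian determinant is bounded away from zero uniformly in $x$. This proves (iii). $\square$

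## Appendix B. Supporting Lemmas

The proofs use the following published results. We write $\mathsf N(T,u)$ for the covering number of $T$ at radius $u$.

**Lemma 6 (Kolmogorov and Tikhomirov, 1959).** *In the supremum norm, a ball $T$ of radius $b$ in $C^s([0,1]^d)$ satisfies $\log\mathsf N(T,u)\le C_{s,d}(b/u)^{d/s}$.*

**Lemma 7 (Sudakov and Dudley; see Ledoux and Talagrand, 1991).** *For a subset $T$ of a separable Hilbert space, $w(T)=w(\overline{\rm conv}\,T)$. With universal constants,*
$$c\sup_{u>0}u\sqrt{\log\mathsf N(T,u)}\le w(T)\le C\int_0^{{\rm diam}\,T}\sqrt{\log\mathsf N(T,u)}\,du .$$

**Lemma 8 (Bagby, Bos and Levenberg, 2002).** *For $R\in C^s([0,1]^m)$ and an integer $\Lambda\ge s$, there is a polynomial $\tilde R$ of degree at most $\Lambda$ such that*
$$\sup|D^\mu(R-\tilde R)|\le C_{s,m}\Lambda^{|\mu|-s}\|R\|_{C^s}\qquad\text{for all }|\mu|\le s.$$

This is their theorem applied to a compactly supported extension of $R$. Shen et al. (2022) use it for approximation by ReQU networks.

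**Lemma 9 (Bernstein ellipses; see Trefethen, 2013, Chapter 8).** *For $\varrho>1$, let $E_\varrho$ be the closed region bounded by $\{\frac12+\frac14(z+z^{-1}):|z|=\varrho\}$. A polynomial of degree $\Lambda$ bounded by $M$ on $[0,1]$ is bounded by $M\varrho^\Lambda$ on $E_\varrho$. If a function is analytic near $E_\varrho$ and bounded by $M$ on it, its $j$-th Chebyshev coefficient on $[0,1]$ has modulus at most $2M\varrho^{-j}$.*

Both statements extend to products of ellipses by applying them in each variable.

**Lemma 10 (Assouad; see Tsybakov, 2009, Theorem 2.12).** *Let laws be indexed by $\sigma\in\{0,1\}^m$. Suppose that the Kullback–Leibler divergence between two laws whose indices differ in one coordinate is at most $b$. Then every estimator $\hat\sigma\in\{0,1\}^m$ satisfies*
$$\max_\sigma\mathbb E_\sigma\sum_{j=1}^m|\hat\sigma_j-\sigma_j|\ge me^{-b}/4 .$$
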